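# Splitting Noise Is Universal: Matching Every Symmetric $\ell_1$ Smoothing Certificate on Binary Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Progress on randomized smoothing has largely come from finding better noise. For the $\ell_1$ threat model, Levine and Feizi showed that a non-additive "splitting" noise can outperform the best known additive noise, and that it can be derandomized. We ask how much further any noise can go. For binary features, we prove that a single method, **C**ounted **S**plitting **N**oise (**CSN**), matches all noise distributions that treat the features alike. CSN is splitting noise applied to the features and to their sum. The competing noise may be non-additive, may have arbitrarily dependent coordinates, and may take values in any space. Given such a noise and any base classifier, there is one base classifier for CSN with the following property. Every input that the competitor certifies at radius $r$, with slack $\gamma$, receives the same label and a certified radius $\Omega(\gamma^6 r)$. The constant does not depend on the dimension, the noise, the data or the number of classes. The guarantee survives derandomization. If the competing noise also treats 0 and 1 alike, the original splitting noise suffices.

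## 1 Introduction and Related Works

A certifiably robust classifier returns a label together with a radius within which the label cannot change. Randomized smoothing (Lecuyer et al., 2019; Cohen et al., 2019) builds one from an arbitrary base classifier, by taking a vote over noisy versions of the input. The noise must hide small perturbations while leaving enough information to classify. The main design question is therefore which noise to use.

There are many candidates for the $\ell_1$ threat model. They include Laplace and uniform noise, the families of Yang et al. (2020), random flips (Lee et al., 2019), sparsity-aware flips (Bojchevski et al., 2020) and ablation (Levine & Feizi, 2020). Yang et al. gave evidence that uniform noise is the best additive choice. Levine & Feizi (2021a) then improved on it with Smoothing with Splitting Noise (SSN) and its deterministic form, DSSN. They gave up two assumptions: that the noise is additive, and that its coordinates are independent. Without these assumptions the design space is very large, and another noise might do better by a factor that grows with the dimension.

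In this work, we rule this out for binary features, where the $\ell_1$ and $\ell_0$ threat models coincide. Our only assumption on the competing noise is that it does not depend on the order of the features. All of the randomized methods above satisfy it. The comparison holds input by input, so it applies to every dataset.

This cannot be proved by converting CSN samples into samples of the competing noise. Even for independent flips, such a conversion reduces the radius from $r$ to $O(\sqrt r)$ (Section 4.2). Instead we estimate the competitor's *vote shares*. We show that the part of the vote on which a certificate can rely is close to a weighted sum of squares of low-degree polynomials. We then estimate each square from a few random features, by giving every hidden feature *opposite* values in the two factors. Symmetry makes the variance of this estimator independent of the dimension.

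Our contributions are as follows:

- We introduce CSN and prove that it matches the certificates of every symmetric noise, up to a factor depending only on the slack (Theorem 2).
- We show that the same holds for a deterministic version, with a number of base classifications proportional to the certified radius (Corollary 1).
- We obtain a test for impossibility: if a few random features and an approximate count cannot separate two classes, no symmetric noise can certify them (Corollary 2).

### 1.1 Prior Works on Optimal Noise

To our knowledge, no earlier result compares one noise with all dependent, non-additive noises on every dataset with a dimension-free loss. The closest works are of three kinds.

- **Optimality and limits for additive noise.** Yang et al. (2020), Blum et al. (2020) and Kumar et al. (2020) relate the certified radius to the size of the noise, measured by volume or variance. Size does not determine which datasets remain classifiable. Voráček & Hein (2023) improve $\ell_1$ certificates by using box constraints.
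- **Comparison with erasure channels.** A channel acting independently on the coordinates is dominated, in the "less noisy" order, by an erasure channel whose rate is given by its contraction coefficient (Polyanskiy & Wu, 2017; see also Samorodnitsky, 2016; Makur & Polyanskiy, 2018). This is the nearest precedent for our theorem. Its proof treats one coordinate at a time and uses independence.
- **Estimating polynomials by sampling.** Aaronson & Ambainis (2015) estimate bounded low-degree polynomials from randomly chosen variables, with a sample size that depends polynomially on the dimension. Our estimator also uses inverse-probability weights (Horvitz & Thompson, 1952), but it treats the hidden variables differently.

## 2 Notation

Inputs are $x\in\{0,1\}^d$, with weight $|x|=\sum_i x_i$. The restriction of $x$ to $S\subseteq[d]$ is $x_S$, and $\Omega_w$ is the set of inputs of weight $w$.

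A *noise* $K$ assigns to each input a probability distribution $K_x$ on a measurable space $\mathcal Z$. We write $\nu_x$ for the density of $K_x$ with respect to $\mu=\sum_x K_x$. A base classifier $f$ maps $\mathcal Z$ to probability vectors over finitely many classes. It is *hard* if it always outputs a single class. The smoothed classifier is $F(x)=\mathbb E_{K_x}f$.

**Definition 1.** A noise is *symmetric* if the permutations $\pi$ of $[d]$ act measurably on $\mathcal Z$ so that $K_{\pi x}=\pi K_x$. It is *fully symmetric* if the same holds for the larger group generated by permutations and bit flips.

Any additive noise whose law is invariant under permutations and sign changes is fully symmetric. Moreover, any noise at all becomes symmetric if we first shuffle the features at random and tell the base classifier the shuffle. So the definition includes random sketches, random partitions of the input space and adaptive queries to the features, whenever they are applied in a random feature order.

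**Definition 2.** An input $x$ is *$(r,\gamma)$-certifiable as class $A$* for $(K,f)$ if the following holds. For every base classifier $f'$ that agrees with $f$ outside a set of $K_x$-probability at most $\gamma$, the smoothed classifier $F'$ satisfies
$$F'_A(y)-F'_B(y)\ge\gamma\qquad\text{for all }B\ne A\text{ and all }y\text{ with }\|y-x\|_1\le r.$$

The slack $\gamma$ reflects what sampling can reveal: $n$ samples from $K_x$ miss the modified set with probability at least $1-n\gamma$.

## 3 Prior Work on Splitting Noise and Smoothing Certificates

On binary data, SSN with parameter $\lambda=N/2$ reveals each feature with probability $1/N$ and otherwise hides it. In this case its guarantee reads as follows.

**Theorem 1** (Levine & Feizi, 2021a). *Let $S\subseteq[d]$ be random with $\Pr[i\in S]=1/N$ for each $i$, with any joint distribution. For every $[0,1]$-valued $g$, the function $x\mapsto\mathbb E\,g(S,x_S)$ is $1/N$-Lipschitz in the $\ell_1$ norm.*

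DSSN takes $S$ to be a random block of a fixed partition of $[d]$ into $N$ blocks. The expectation can then be computed exactly.

We next check that Definition 2 covers the usual certificates. Parts (a) and (b) below describe the Neyman–Pearson certificates of Cohen et al. (2019) and Lee et al. (2019), evaluated at confidence bounds. These are the strongest certificates that can be derived from such bounds. Part (c) describes Lipschitz certificates. A *test* is a function $\mathcal Z\to[0,1]$.

**Proposition 1.** *Fix $K$, $f$, $x$ and a class $A$.*

*(a) Suppose that $\mathbb E_{K_x}t\ge F_A(x)-2\gamma$ implies $\mathbb E_{K_y}t\ge1/2$, for all tests $t$ and all $y$ within distance $r$. Then $x$ is $(r,\gamma)$-certifiable.*

*(b) Suppose that $\mathbb E_{K_x}t\ge F_A(x)-2\gamma$ and $\mathbb E_{K_x}t'\le\max_{B\ne A}F_B(x)+\gamma$ imply $\mathbb E_{K_y}t\ge\mathbb E_{K_y}t'$, for all tests $t,t'$ and all such $y$. Then $x$ is $(r,\gamma^2)$-certifiable.*

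*(c) Suppose that $K$ makes every smoothed test $1/(2\lambda)$-Lipschitz, and that the resulting radius $\rho=\lambda(F_A(x)-\max_{B\neq A}F_B(x))$ is positive. Then $x$ is $(\rho/2,\rho/(6\lambda))$-certifiable.*

*Proof.* Let $f'$ be a modification of $f$ as in Definition 2. In (a) and (b), the test $t=(1-\gamma)f'_A$ has $\mathbb E_{K_x}t\ge F_A(x)-2\gamma$.

In (a), this gives $F'_A(y)\ge(1+\gamma)/2$. In (b), taking $t'=f'_B$ gives $F'_A(y)-F'_B(y)\ge\gamma F'_A(y)$, and taking $t'\equiv\gamma$ gives $F'_A(y)\ge\gamma$.

In (c), the margin of $F'$ within distance $\rho/2$ is at least $\rho/\lambda-2\gamma-\rho/(2\lambda)$. This equals $\gamma$ when $\gamma=\rho/(6\lambda)$. ∎

## 4 Our Proposed Method

CSN with integer parameter $N$ treats $|x|$ as one more feature to be split. It draws a set $S$ containing each index independently with probability $1/N$, and a uniform residue $s$ modulo $N$. The base classifier sees
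$$\big(S,\ x_S,\ w_s(x)\big),\qquad w_s(x)=\max\Big\{0,\ s+N\Big\lfloor\frac{|x|-s}{N}\Big\rfloor\Big\}.$$
We call $w_s(x)$ the *counter*. It satisfies $0\le|x|-w_s(x)<N$. Flipping one bit changes the counter for at most one residue. Hence every vote share under CSN is $2/N$-Lipschitz.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $K$ be a symmetric noise, $f$ a base classifier, $r\ge1$ and $\gamma\in(0,1)$. Put $N=\lceil c\gamma^6r\rceil$. Then there is a hard base classifier $g$ for CSN such that, for every $x$ that is $(r,\gamma)$-certifiable as a class $A$, and every residue $s$,*
$$\Pr_S\big[g(S,x_S,w_s(x))=A\big]\ge0.95 .$$
*In particular, CSN classifies every such $x$ as $A$ with certified radius at least $N/5$. If $K$ is fully symmetric, $g$ can be chosen to ignore the counter.*

The proof uses the following estimation theorem, which is proved in the appendix. The *swap walk* on $\Omega_w$ stays put with probability $1/2$, and otherwise exchanges a random 1 with a random 0. For $w\in\{0,d\}$ it always stays put. We write $y\sim P_m(x')$ for its position after $m$ steps from $x'$.

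**Theorem 3.** *Let $K$ be symmetric and $f$ a base classifier. Fix a weight $w$, an integer $m\ge1$ and $\theta,p\in(0,1]$. There is a vector-valued function $F^\flat$ on $\Omega_w$ such that, for all $x'\in\Omega_w$, all classes $A$, all $x\in\{0,1\}^d$ and all $M>0$,*
$$\mathop{\mathbb E}_{y\sim P_m(x')}\int f_A\min(\nu_y,M\nu_x)\,d\mu-M\theta\ \le\ F^\flat_A(x')\ \le\ \mathop{\mathbb E}_{y\sim P_m(x')}F_A(y).\tag{1}$$
*There is also a function $H$ such that, if $S$ contains each index independently with probability $p$, then*
$$\mathbb E_S\big\|H(S,x'_S)-F^\flat(x')\big\|_2^2\le\frac{1500}{\sqrt{\theta mp}}\qquad\text{for all }x'\in\Omega_w.\tag{2}$$
*If $K$ is fully symmetric, the same holds with $\{0,1\}^d$ in place of $\Omega_w$, for the walk that flips one random bit with probability $1/2$ at each step.*

Informally, $F^\flat$ averages the vote over a neighborhood and discards the noise samples that only rare neighbors produce. A certificate cannot rely on those samples.

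*Proof of Theorem 2.* If $N=1$, then $g$ sees all of $x$ and can output the top class of $F(x)$. So assume $N\ge2$. Then $N\le2c\gamma^6r$, and for small $c$ we have $r\ge8$ and $N\le r/2$. Apply Theorem 3 at every weight $w$, with
$$m=\lfloor r/4\rfloor,\qquad\theta=\gamma^2/2,\qquad p=1/(100N),$$
to obtain $F^\flat$ and estimators $H_w$. Since $\theta mp\ge1/(3200c\gamma^4)$, the right side of (2) is at most $\gamma^2/800$ for small $c$.

Let $x$ be certifiable as $A$, fix $s$, and put $w=w_s(x)$. Obtain $x'\in\Omega_w$ from $x$ by turning fewer than $N$ ones into zeros. Every $y$ reachable from $x'$ in $m$ steps has $\|y-x\|_1\le N+2m\le r$.

Fix such a $y$ and a class $B\ne A$. The set $\{\nu_y>\nu_x/\gamma\}$ has $K_x$-probability at most $\gamma$. Let $f'$ output $B$ on this set and agree with $f$ elsewhere. By Definition 2,
$$\gamma\le F'_A(y)-F'_B(y)\le\int f_A\min(\nu_y,\nu_x/\gamma)\,d\mu-F_B(y).$$
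Average over $y\sim P_m(x')$ and apply (1) with $M=1/\gamma$. This gives
$$F^\flat_A(x')-F^\flat_B(x')\ge\gamma-\theta/\gamma=\gamma/2.$$

Now consider the following randomized rule. It keeps each element of $S$ with probability $1/100$ to obtain $S'$, and outputs the top class of $H_w(S',x_{S'})$. It can fail to output $A$ in only two ways:

1. We have $x_{S'}\ne x'_{S'}$. This has probability at most $pN=0.01$.
2. We have $\|H_w(S',x'_{S'})-F^\flat(x')\|_2^2\ge\gamma^2/8$. By (2) and Markov's inequality, this has probability at most $0.01$.

Let $g$ output the most likely answer of this rule given $(S,x_S,w)$. Whenever $g$ errs, the rule errs with conditional probability at least $1/2$. So $g$ errs with probability at most $0.04$. The smoothed margin is then at least $0.9$, and each flip reduces it by at most $4/N$.

For fully symmetric noise, use the last part of Theorem 3 and take $x'=x$. ∎

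### 4.1 Deterministic CSN

We derandomize in the same way as DSSN. Fix offsets $v_1,\dots,v_d$ modulo $N$, and let $S_s=\{i:v_i=s\}$. Take the plurality vote of $g$ over the $N$ views $(S_s,x_{S_s},w_s(x))$. A flip changes at most two views. The resulting certificate is therefore exact for every choice of $v$.

**Corollary 1.** *In the setting of Theorem 2, suppose that a fraction $\alpha$ of a data distribution is $(r,\gamma)$-certifiable with the correct label. Then for some offsets $v$, deterministic CSN has certified accuracy at least $(1-3/N)\alpha$ at radius $N/8$. It uses $N$ base classifications. For fully symmetric $K$, DSSN itself achieves this.*

*Proof.* We may assume $N\ge2$. Choose the offsets independently and uniformly, and fix a certifiable $x$. Let $Y_s$ indicate that view $s$ is misclassified. By Theorem 2, $Y_s$ has mean and variance at most $0.05$.

Each $Y_s$ is a function of the independent bits $\mathbf 1[v_i=s]$. For $s\ne s'$, the bits $\mathbf 1[v_i=s]$ and $\mathbf 1[v_i=s']$ have correlation $-1/(N-1)$. Expanding in products of standardized bits and using Cauchy–Schwarz gives
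$$\mathrm{Cov}(Y_s,Y_{s'})=\sum_{T\ne\emptyset}\widehat Y_s(T)\widehat Y_{s'}(T)\Big(\frac{-1}{N-1}\Big)^{|T|}\le\frac{0.05}{N-1}.$$
So the fraction of wrong votes has variance at most $0.1/N$. By Chebyshev's inequality, it is below $1/4$ with probability at least $1-3/N$. In that case $N/8$ flips leave a strict majority correct. Averaging over the data shows that some $v$ attains the stated accuracy. ∎

### 4.2 Relationship to Other Noise Distributions

Read in reverse, Theorem 2 turns a lower bound for one simple noise into a lower bound for all symmetric noises.

**Corollary 2.** *Suppose that, for $N=\lceil c\gamma^6r\rceil$, the CSN views of two classes have distributions within total variation distance $1/2$. Then no symmetric noise and base classifier make 90% of each class $(r,\gamma)$-certifiable with the correct label.*

*Proof.* Otherwise $g$ outputs the first label with probability at least $0.855$ on the first class, and at most $0.145$ on the second. ∎

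**Can the competing noise be sampled from CSN?** Not at the same radius. Suppose each bit is flipped independently with probability $1/2-b$. Inputs at distance $r$ then give distributions within total variation $\sqrt{1-(1-4b^2)^r}\le2b\sqrt r$. So a constant margin is certifiable at a radius $r$ of order $b^{-2}$. However, a single flip moves this noise by $2b$ in total variation, and moves CSN by at most $2/N$. Generating the flips from CSN therefore requires $N\le1/b=O(\sqrt r)$.

**Is the counter needed?** Yes. Let the two classes be uniform on weights $d/2-r$ and $d/2+r$. The counter with $N=r$ separates them perfectly. Without the counter, a sufficient statistic given $S$ is the number of revealed ones. For fixed $r$ and $N\ge2$, this is hypergeometric with variance of order $d$, and the two means differ by $O(1)$. By the local limit theorem, the classes become indistinguishable as $d\to\infty$.

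**Is symmetry needed?** Yes. Repeat this example on $\Omega_{d/2}$, with the classes defined by the weight of the first half of the features. CSN fails, while a noise that splits that particular sum succeeds. Such a noise encodes knowledge of which features belong together.

### 4.3 Larger Alphabets

Theorem 2 applies to any data encoded as bits, against all noises that treat those bits alike. Two cases are of particular interest.

- **Training sets.** A training set is an indicator vector over a finite universe of examples, and $\ell_1$ distance counts insertions and deletions. Our bounds do not depend on the size of the universe or on sparsity. Deterministic CSN becomes partition aggregation (Levine & Feizi, 2021b), with each model also told the approximate size of the dataset.
- **Images.** Encoding $x\in\{0,\dots,q\}^d$ by the bits $\mathbf 1[x_i\ge t]$ preserves $\ell_1$ distance. Revealing some of these bits tells us a sub-interval containing each pixel.

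Noise that treats *pixels* alike need not treat threshold bits alike, and we do not prove Theorem 2 for that larger class. For independent pixels, however, a Doeblin-type decomposition gives a comparison with a logarithmic loss in $q$. It uses splitting noise of random width, as introduced by Levine & Feizi (2022).

Fix $\delta>0$ and let $L=\lceil\log_2(q+1)\rceil$. For each pixel, independently draw a uniform shift modulo $2^L$ and a scale $J\in\{0,\dots,L+1\}$, with $\Pr[J\ge j]=\max(0,1-2^j\delta)$ for $1\le j\le L+1$. For $j\le L$, let $I_j$ be the cell containing the pixel in the shifted grid of width $2^j$, intersected with $\{0,\dots,q\}$. Let $I_{L+1}$ be the whole range. Reveal the shift, $J$ and $I_J$.

**Proposition 2.** *This noise makes every smoothed test $(L+2)\delta$-Lipschitz. Any noise with independent pixels that makes every smoothed test $\delta$-Lipschitz can be sampled exactly from it.*

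*Proof.* Adjacent values are separated with probability $\sum_{j\le L}2^{-j}\Pr[J=j]\le(L+2)\delta$, which gives the first claim.

Let $K_a$ be the competing distribution for one pixel with value $a$. Consecutive distributions are within total variation $\delta$. So the measure $k_j=\min_{a\in I_j}K_a$ has mass at least $1-(|I_j|-1)\delta$, and hence at least $\Pr[J\ge j]$. Also $k_{j+1}\le k_j$.

Starting from $n_{L+2}=0$, let $n_j$ be the convex combination of $n_{j+1}$ and $k_j$ with mass $\Pr[J\ge j]$. Then $n_{j+1}\le n_j\le k_j$, and $n_j-n_{j+1}$ depends only on $I_j$ and the shift. When $J=j$, sample from this difference, normalized. The output has law $n_0=K_{x_i}$. ∎

## 5 Conclusion

On binary data, random features together with an approximate count match every symmetric noise, up to a factor in radius that depends only on the slack. This remains true for deterministic smoothing. At fixed slack, a gain that grows with the dimension must come from noise that distinguishes between features.

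The result is structural, and we report no experiments. The constant $c$ from our proof is far too small for numerical use, and we have not optimized the exponent of $\gamma$. We prove that the base classifier $g$ exists, but not that it is efficiently computable. The case of dependent, pixel-symmetric noise on larger alphabets remains open.

## A Proof of Theorem 3

Write $w_1=w$, $w_0=d-w$ and $w_*=\min(w_0,w_1)$. Norms of functions on $\Omega_w$ refer to the uniform probability measure.

For $a\le d/2$, let $\mathcal H_a$ be the span of all coordinate permutations of
$$\phi^*_a(y)=\prod_{j=1}^a(y_{2j-1}-y_{2j}).$$
We use two classical facts (Diaconis & Shahshahani, 1987; Filmus & Mossel, 2019).

- **(F1)** The $\mathcal H_a$ are absolutely irreducible, pairwise non-isomorphic representations of the symmetric group, of dimension $\binom da-\binom d{a-1}$. Every function on $\Omega_w$ is the restriction of a unique sum $\sum_{a\le w_*}\phi_a$ with $\phi_a\in\mathcal H_a$. The summands, called *levels*, are orthogonal on $\Omega_w$.
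- **(F2)** One step of the swap walk multiplies level $a$ by $1-a(d+1-a)/(2w_0w_1)$. This number lies in $[0,\,1-a/(2w_*)]$.

Each $\phi_a$ is a polynomial, so it can also be evaluated outside $\Omega_w$.

### A.1 Reduction to squares of low-degree polynomials

Let $h(t)=\min(\sqrt t,\,t/\sqrt\theta)$ for $t\ge0$. This function is $\theta^{-1/2}$-Lipschitz and satisfies $t-\theta\le h(t)^2\le t$.

For $\omega=(z,u)\in\mathcal Z\times(0,\infty)$, write $d\omega=d\mu(z)\,du$. Let $\iota_\omega(y)=\mathbf 1[\nu_y(z)>u]$ for $y\in\Omega_w$, and define
$$\psi_\omega=h(P_m\iota_\omega),\qquad F^\flat(x')=\int f(z)\,\psi_\omega(x')^2\,d\omega .$$
Here $P_m$ is the averaging operator of the $m$-step walk.

The upper bound in (1) follows from $h(t)^2\le t$. For the lower bound, restrict the integral to $u\le M\nu_x(z)$ and use $h(t)^2\ge t-\theta$.

It remains to prove (2). From now on $x$ denotes a point of $\Omega_w$. If $w_*=0$, then $\Omega_w$ is a single point and there is nothing to estimate. If $\sqrt{\theta mp}\le1500$, take $H=0$, since $\|F^\flat\|_2\le1$. Otherwise set
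$$\varepsilon=\frac1{176}\sqrt{\frac p{\theta m}},\qquad\eta=\frac{176^2\varepsilon}p=\frac{176}{\sqrt{\theta mp}} .$$
Then $\eta\le1/4$ and $\varepsilon\le1/2$.

Let $\mathcal E(\phi)=\frac12\mathbb E(\phi(x)-\phi(y))^2$, where $x$ is uniform and $y\sim P_1(x)$. We have $t^{2m}(1-t)\le1/(2m)$ on $[0,1]$. So (F2) and the Lipschitz bound on $h$ give
$$\mathcal E(\psi_\omega)\le\frac{\mathcal E(P_m\iota_\omega)}\theta\le\frac{\|\iota_\omega\|^2}{2\theta m}.$$
Also $\int\|\psi_\omega\|^2d\omega\le\int\|\iota_\omega\|^2d\omega=1$. Let $\phi_\omega$ be the sum of the levels $a\le\varepsilon w_*$ of $\psi_\omega$. By (F2),
$$\int\|\psi_\omega-\phi_\omega\|^2d\omega\le\frac1{\varepsilon\theta m},\qquad\int\|\phi_\omega\|^2d\omega\le1.\tag{3}$$

By symmetry, $\mu$ is invariant and $\nu_{\pi y}(\pi z)=\nu_y(z)$ almost everywhere. The walk also commutes with permutations. Hence, for a uniform permutation $\pi$,
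$$F^\flat(x)=\mathbb E_\pi\int f(\pi^{-1}z)\,\psi_\omega(\pi x)^2d\omega .$$
Define $F^\circ(x)$ by the same expression with $\phi_\omega$ in place of $\psi_\omega$. The point $\pi x$ is uniform on $\Omega_w$. So Cauchy–Schwarz and (3) give, for every $x$,
$$\|F^\flat(x)-F^\circ(x)\|_2^2\le\frac4{\varepsilon\theta m}=\frac{704}{\sqrt{\theta mp}}.\tag{4}$$

We will construct an unbiased estimator of $F^\circ$ with variance at most $4\eta$.

### A.2 An unbiased estimator of a square

Fix $\phi=\sum_{a\le\varepsilon w_*}\phi_a$. For a bit $b$, let $[b]$ be the functional that evaluates a function of one bit at $b$. Put
$$\alpha_b^a=\frac a{2w_b}\le\frac\varepsilon2,\qquad\delta_b^a=\Big(\frac12-\alpha_b^a\Big)[b]-\frac12[1-b].$$
For $I\subseteq[d]$, let $\delta_I\phi_a(x)$ be the number obtained from $\phi_a$ by applying $\delta^a_{x_i}$ in each coordinate $i\in I$, and $[x_i]$ in every other coordinate. Let $\delta_I\phi=\sum_a\delta_I\phi_a$.

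Fix two levels $a,a'$ and set $\kappa_b=1-\alpha_b^a-\alpha_b^{a'}\ge1/2$. On functions of two bits, define
$$e_b=[b]\otimes[b],\qquad e_*=\tfrac12\big([0]\otimes[1]+[1]\otimes[0]\big).$$
The functional $e_*$ will be used on hidden features. The reason for this choice is the identity
$$\kappa_be_b-e_*=\delta_b^a\otimes[b]+[b]\otimes\delta_b^{a'},\qquad b\in\{0,1\}.\tag{5}$$
Whatever the true bit is, each term on the right disturbs only one of the two factors.

Define
$$\Phi(S,x)=\sum_{a,a'}\kappa_0^{-w_0}\kappa_1^{-w_1}\Big[\bigotimes_{i=1}^d\Big(e_*+\frac{\mathbf 1[i\in S]}p\,(\kappa_{x_i}e_{x_i}-e_*)\Big)\Big](\phi_a\otimes\phi_{a'}).$$
The $i$th functional acts on the $i$th variables of the two factors. This expression depends on $x$ only through $x_S$.

Let $\xi_i=\mathbf 1[i\in S]/p-1$ and $\xi_T=\prod_{i\in T}\xi_i$. Since $|x|=w$, the prefactor equals $\prod_i\kappa_{x_i}^{-1}$. After division by $\kappa_{x_i}$, the $i$th functional is $e_{x_i}+\xi_i\kappa_{x_i}^{-1}(\kappa_{x_i}e_{x_i}-e_*)$. So (5) gives
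$$\Phi(S,x)=\sum_T\xi_T\Delta_T(x),\qquad\Delta_T=\sum_{a,a'}\Big(\prod_{i\in T}\kappa_{x_i}^{-1}\Big)\sum_{I\subseteq T}\delta_I\phi_a\cdot\delta_{T\setminus I}\phi_{a'}.\tag{6}$$
In particular, $\mathbb E_S\Phi(S,x)=\Delta_\emptyset(x)=\phi(x)^2$.

### A.3 A moment bound for one factor

The constants $\alpha^a_b$ were chosen so that the following bound has no first-order term.

**Lemma 1.** *Let $x$ be uniform on $\Omega_w$. Given $x$, let $\zeta_1,\dots,\zeta_d$ be independent complex random variables. Suppose that the law of $\zeta_i$ depends only on $x_i$, and that $\mathbb E|\zeta_i|^2=\tau_{x_i}$. Then*
$$\mathbb E\Big|\sum_I\Big(\prod_{i\in I}\zeta_i\Big)\delta_I\phi(x)\Big|^2\le\exp\big(7\varepsilon(w_0\tau_0+w_1\tau_1)\big)\,\|\phi\|^2 .$$

*Proof.* The sum is a linear, permutation-equivariant function of $\phi$, and the law of $(x,\zeta)$ is permutation-invariant. By (F1) and Schur's lemma, different levels have orthogonal images, and on each level the map is a multiple of an isometry. So it suffices to treat $\phi=\phi_a^*$, with $a\le\varepsilon w_*$.

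Write $\alpha_b=\alpha^a_b$, $\beta_b=\frac12-\alpha_b$ and $\tau=\tau_0+\tau_1$. Let $\rho_b$ be the real part of $\mathbb E\zeta_i$ when $x_i=b$. Then $|\rho_0|+|\rho_1|\le\sqrt{2\tau}$.

The sum applies $[x_i]+\zeta_i\delta^a_{x_i}$ in each coordinate. It therefore factors over the $a$ pairs and the $d-2a$ unpaired coordinates. There are three kinds of factor.

- An unpaired coordinate with bit $b$ gives $1-\alpha_b\zeta$. Its second moment is at most $M_b=\exp(-2\alpha_b\rho_b+\alpha_b^2\tau_b)$.
- A pair with both bits equal to $b$ gives $\pm(\zeta-\zeta')/2$. Its second moment is at most $\tau_b/2$.
- A pair with different bits gives $\pm(1+Y)$, where $Y=\beta_0\zeta+\beta_1\zeta'+(\beta_0\beta_1-\frac14)\zeta\zeta'$. Here $\zeta$ belongs to the zero and $\zeta'$ to the one.

For the last kind, put $\rho=2\beta_0\rho_0+2\beta_1\rho_1$. Then $2\,\mathrm{Re}\,\mathbb EY\le\rho+\tau/4$ and $\mathbb E|Y|^2\le3\tau/4+\tau^2$. Hence
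$$\mathbb E|1+Y|^2\le1+\rho+\tau+\tau^2\le\Gamma:=e^{\rho+5\tau}.$$
The last inequality is immediate for $\tau\le1$. For $\tau>1$, use $|\rho|\le2\tau$ and $1+3\tau+\tau^2\le e^{3\tau}$.

Summed over $x\in\Omega_w$, the second moment is thus at most the coefficient of $t^{w_1}$ in
$$\big(\tau_0/2+2\Gamma t+\tau_1t^2/2\big)^a(M_0+M_1t)^{d-2a}.$$
For comparison, $\sum_x\phi^*_a(x)^2=2^a\binom{d-2a}{w_1-a}$.

Let $R=(w_0-a)/(w_1-a)$. Ratios of consecutive binomial coefficients show that $\binom{d-2a}{w_1-a+j}\le R^j\binom{d-2a}{w_1-a}$ for every integer $j$. So the ratio of the two sums is at most
$$M_0^{w_0-a}M_1^{w_1-a}\Big(\Gamma+\frac{\tau_0RM_1}{4M_0}+\frac{\tau_1M_0}{4RM_1}\Big)^a.\tag{7}$$

Since $2\alpha_b+2\beta_b=1$, we have $(M_1/M_0)^{\pm1}/\Gamma\le\exp(\sqrt{2\tau}-4\tau)\le2$. So the bracket in (7) is at most $\Gamma\exp(R\tau_0/2+\tau_1/(2R))$.

In the logarithm of the resulting bound, the coefficient of $\rho_b$ is
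$$-2\alpha_b(w_b-a)+2a\beta_b=0.$$
Because $a\le\varepsilon w_*\le w_*/2$, we have $aR/2\le\varepsilon w_0$ and $a/(2R)\le\varepsilon w_1$. So the coefficient of $\tau_b$ is at most $w_b\alpha_b^2+5a+\varepsilon w_b\le7\varepsilon w_b$. ∎

### A.4 Cancellation from the random permutation

Given $x\in\Omega_w$, a set has *type* $\ell=(\ell_0,\ell_1)$ if it contains $\ell_b$ coordinates with bit $b$. We use multi-index notation:
$$|\ell|=\ell_0+\ell_1,\qquad\ell!=\ell_0!\,\ell_1!,\qquad\mathbf w^\ell=w_0^{\ell_0}w_1^{\ell_1}.$$
Let $D$ be a vector indexed by the sets of type $\ell$. For a set $J$ of type $j\le\ell$, put $(W_jD)_J=\sum_{T\supseteq J}D_T$. Such vectors carry the ordinary Euclidean norm.

**Lemma 2.** *Let $\pi'$ be uniform among the permutations fixing $x$. If $\sum_Tc_T^2=1$, then*
$$\mathbb E_{\pi'}\Big|\sum_Tc_TD_{\pi'T}\Big|\le11^{|\ell|/2}\sum_{j\le\ell}\sqrt{\frac{j!\,(\ell-j)!}{\mathbf w^\ell}}\ \|W_jD\|_2 .$$

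*Proof.* First consider a single block of $n$ coordinates, so that $\ell$ and $j$ are integers. Apply (F1) to functions on the $\ell$-subsets of the block. Let $\Pi_j$ be the projection onto level $j$, let $d_j$ be its rank, and put $\Lambda=\sum_j\Pi_j/d_j$. We claim that
$$\Lambda\preceq11^\ell\sum_{j\le\ell}\frac{j!\,(\ell-j)!}{n^\ell}\,W_j^\top W_j.\tag{8}$$

If $\ell>n/4$, the term $j=\ell$ suffices. Indeed, $\Lambda\preceq\mathrm{Id}=W_\ell$ and $\ell!/n^\ell\ge(4e)^{-\ell}$.

Suppose $\ell\le n/4$. The matrix $W_j^\top W_j$ is positive semidefinite and acts as a scalar on each level. Evaluating it on $\phi_j^*$ shows that the scalar on level $j$ is $\binom{n-2j}{\ell-j}$. Then (8) follows from
$$\binom{n-2j}{\ell-j}\ge\frac{(n/2)^{\ell-j}}{(\ell-j)!},\qquad d_j\ge\frac{(n/2)^j}{j!}.$$

The permutations fixing $x$ act independently on its zeros and its ones. Tensor products of levels from the two blocks are pairwise non-isomorphic irreducible representations. Schur orthogonality therefore gives
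$$\mathbb E_{\pi'}\Big(\sum_Tc_TD_{\pi'T}\Big)^2\le\langle D,(\Lambda_0\otimes\Lambda_1)D\rangle,$$
where $\Lambda_b$ is the operator $\Lambda$ for block $b$. Apply (8) to both factors and take square roots. ∎

**Lemma 3.** *Fix $x\in\Omega_w$. Let $(c_T)$ be a unit vector indexed by the sets of type $\ell$. For a uniform permutation $\pi$ of $[d]$,*
$$\mathbb E_\pi\Big|\sum_Tc_T\Delta_{\pi T}(\pi x)\Big|\le(176\sqrt\varepsilon)^{|\ell|}\,\|\phi\|^2 .$$

*Proof.* Replace $\pi$ by $\pi\pi'$ and apply Lemma 2 to $\pi'$. There are at most $2^{|\ell|}$ types $j\le\ell$, and $\pi x$ is uniform. So it suffices to show, for uniform $x$ and $k=\ell-j$, that
$$\mathbb E_x\|W_j\Delta(x)\|_2\le8^{|\ell|}(11\varepsilon)^{|\ell|/2}\sqrt{\frac{\mathbf w^\ell}{j!\,k!}}\ \|\phi\|^2.\tag{9}$$

*Step 1: one factor.* Let $L$ be a uniformly random subset of $[d]$. For any types $j,k$ and any $I\subseteq L$, define
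$$u_I^{L,k}=\sum_{\substack{I'\subseteq L\setminus I\\\text{of type }k}}\delta_{I\cup I'}\phi(x),\qquad U(L,j,k)^2=\sum_{\substack{I\subseteq L\\\text{of type }j}}\big(u_I^{L,k}\big)^2 .$$
Fix $s_b,t_b\ge0$ and complex numbers $z_0,z_1$ of modulus one. Let $\sigma_i$ be independent random signs. Apply Lemma 1 with
$$\zeta_i=\mathbf 1[i\in L]\,(t_{x_i}\sigma_i+s_{x_i}z_{x_i}),\qquad\tau_b=(s_b^2+t_b^2)/2.$$
Then average $z_0$ and $z_1$ over the unit circle. Distinct monomials in $\sigma$ and $z$ are orthogonal, so
$$\sum_{j,k}t^{2j}s^{2k}\,\mathbb E_{x,L}U(L,j,k)^2\le\exp\Big(4\varepsilon\sum_bw_b(s_b^2+t_b^2)\Big)\|\phi\|^2 .$$
To bound one term, choose $t_b^2=j_b/(4\varepsilon w_b)$ and $s_b^2=k_b/(4\varepsilon w_b)$, with $0^0=1$. Since $n!\le n^n$ and $4e<11$,
$$\mathbb E_{x,L}U(L,j,k)^2\le(11\varepsilon)^{|j|+|k|}\frac{\mathbf w^{j+k}}{j!\,k!}\|\phi\|^2.\tag{10}$$

*Step 2: two factors.* For $T$ of type $\ell$, let
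$$D_T=\sum_{I\subseteq T}\delta_I\phi\cdot\delta_{T\setminus I}\phi=2^{|\ell|}\,\mathbb E_L\big[\delta_{T\cap L}\phi\cdot\delta_{T\setminus L}\phi\big].$$
Summing over $T\supseteq J$ gives
$$(W_jD)_J=2^{|\ell|}\,\mathbb E_L\sum_{k'+k''=k}u_{J\cap L}^{L,k'}\,u_{J\setminus L}^{L^c,k''}.$$
The two factors depend on disjoint parts of $J$. Hence
$$\|W_jD\|_2\le2^{|\ell|}\,\mathbb E_L\sum_{j'+j''=j}\ \sum_{k'+k''=k}U(L,j',k')\,U(L^c,j'',k'').$$
Take the expectation over $x$, and use Cauchy–Schwarz and (10). We have $\sum_{j'+j''=j}(j'!\,j''!)^{-1/2}\le2^{|j|}(j!)^{-1/2}$, and likewise for $k$. This gives
$$\mathbb E_x\|W_jD\|_2\le4^{|\ell|}(11\varepsilon)^{|\ell|/2}\sqrt{\frac{\mathbf w^\ell}{j!\,k!}}\ \|\phi\|^2.\tag{11}$$

*Step 3: the weights $\kappa$.* Let $G_0,G_1$ be independent Gamma variables with shapes $\ell_0,\ell_1$ and scale 1, where shape 0 means the constant 0. Then
$$\kappa_0^{-\ell_0}\kappa_1^{-\ell_1}=\mathbb E_G\exp\Big(\sum_bG_b(\alpha_b^a+\alpha_b^{a'})\Big).$$
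By (6), $\Delta_T$ is therefore the average over $G$ of the quantity $D_T$ formed from
$$\phi^G=\sum_a\exp(G_0\alpha_0^a+G_1\alpha_1^a)\,\phi_a .$$
The levels are orthogonal, so $\mathbb E_G\|\phi^G\|^2\le(1-\varepsilon)^{-|\ell|}\|\phi\|^2\le2^{|\ell|}\|\phi\|^2$. Applying (11) to $\phi^G$ and averaging proves (9). ∎

### A.5 The variance of the estimator

Let $\Phi^\omega$ and $\Delta^\omega$ be the objects of Section A.2 for $\phi=\phi_\omega$. Define
$$H(S,x_S)=\mathbb E_\pi\int f(\pi^{-1}z)\,\Phi^\omega(\pi S,\pi x)\,d\omega .$$
This depends only on $(S,x_S)$. By (6), it equals $\sum_T\xi_TH_T$, where
$$H_T=\mathbb E_\pi\int f(\pi^{-1}z)\,\Delta^\omega_{\pi T}(\pi x)\,d\omega,\qquad H_\emptyset=F^\circ(x).$$

Let $\sigma$ be any vector of signs indexed by the classes. Then $|\langle\sigma,f\rangle|\le1$. So Lemma 3 and (3) give
$$\Big|\sum_{T\text{ of type }\ell}c_T\langle\sigma,H_T\rangle\Big|\le(176\sqrt\varepsilon)^{|\ell|}$$
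for every unit vector $(c_T)$. Take the supremum over $(c_T)$, square, and average over uniformly random $\sigma$. This yields
$$\sum_{T\text{ of type }\ell}\|H_T\|_2^2\le(176^2\varepsilon)^{|\ell|}.$$

The $\xi_T$ are orthogonal, with $\mathbb E\xi_T^2\le p^{-|T|}$. There are at most $2^n$ types with $|\ell|=n$. Therefore
$$\mathbb E_S\|H-F^\circ(x)\|_2^2\le\sum_{n\ge1}(2\eta)^n\le4\eta=\frac{704}{\sqrt{\theta mp}}.$$
Adding the squared bias (4) proves (2).

### A.6 Fully symmetric noise

Replace $\Omega_w$ by $\{0,1\}^d$. Let $\pi$ range over permutations combined with bit flips, acting on sets of coordinates through the permutation part. The proof needs four changes.

1. **Levels.** Level $a$ is now spanned by the characters $\chi_I(x)=(-1)^{\sum_{i\in I}x_i}$ with $|I|=a$. One step of the walk multiplies it by $1-a/d$. Keeping the levels $a\le\varepsilon d/2$ gives (3) and (4) as before.

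2. **The estimator.** Take $\alpha_0^a=\alpha_1^a=a/d\le\varepsilon/2$. Then $\kappa_0=\kappa_1$, and the prefactor in $\Phi$ is $\kappa_0^{-d}$. So (6) holds for every $x$, and the estimator does not use $|x|$.

3. **Lemma 1.** Let the $\zeta_i$ be identically distributed, with $\mathrm{Re}\,\mathbb E\zeta_i=\rho$ and $\mathbb E|\zeta_i|^2=\tau$. The sum in the lemma multiplies $\chi_I$ by $\prod_i(1+\zeta_iu_i)$, where $u_i=\mathbf 1[i\in I]-a/d$. Since $\sum_iu_i=0$ and $\sum_iu_i^2\le a$,
$$\mathbb E\prod_i|1+\zeta_iu_i|^2=\prod_i(1+2\rho u_i+\tau u_i^2)\le e^{a\tau}.$$
Parseval's identity gives the bound $e^{7\varepsilon d\tau}\|\phi\|^2$.

4. **Types.** The symmetries fixing $x$ now induce all permutations of $[d]$. So there is a single block: a type is an integer $\ell$, and $\mathbf w^\ell=d^\ell$.

With these changes, Lemmas 2 and 3 and Section A.5 apply with one block in place of two. This completes the proof of Theorem 3. ∎
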